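\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\I}{\mathbb I}
\newcommand{\Sp}{{\rm S}^3}
\newcommand{\SO}{{\rm SO}(3)}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Robust Attitude Tracking from Every Initial State by Analytic Time-Invariant Feedback with One Extra Controller State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a real-analytic, time-invariant tracking controller for a fully actuated rigid body with known inertia. The disturbance is an unknown constant of any size or, more generally, the output of a known observable linear system of order $n$ with unknown initial state. The controller has $n+1$ states and has one version on the unit quaternions and one on $\SO$. The tracking error converges to zero from every initial state, at an assignable exponential rate with a trajectory-dependent constant, and the desired motion is locally exponentially stable. Convergence is robust: for bounded reference velocity, small sensor errors and unmodelled torques of any size, the error satisfies linear asymptotic-gain and $\mathcal L^p$ bounds for every initial attitude and angular velocity. We prove that no memoryless locally Lipschitz feedback has this robustness, even if it is time-varying. We also prove that $n+1$ is the least possible order among locally Lipschitz time-invariant controllers with bounded trajectories in a Euclidean state space and a continuous internal model. For constant disturbances this order is four.
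\end{abstract}

\section{Introduction}
Neither the rotation group $\SO$ nor the sphere $\Sp$ of unit quaternions is contractible. Continuous feedback therefore cannot make an attitude uniformly globally asymptotically stable, whether it is static \cite{BB}, time-varying \cite{BPM} or dynamic \cite{BK}. The usual smooth controllers have undesired equilibria, and the body can remain at a wrong attitude forever. The usual remedy is to let the controller switch.

This article takes another route. The additional equilibria cannot be removed, but they need not lie at a wrong attitude. We add one scalar state to the controller so that \emph{all} equilibria of the error dynamics have zero tracking error and differ only in that scalar. The tracking error then vanishes whichever equilibrium is approached. Under small perturbations each trajectory ends up near some equilibrium, so the tracking error ends up small.

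Our starting point is Theorem~2 of Ko, Phogat, Petit and Chang \cite{KPPC}, which uses the stable embedding of \cite{Ch} to reject an unknown constant disturbance. It requires a known bound on the disturbance and gains adapted to that bound and to the initial error. It excludes the antipodal initial quaternion and gives no rate. Other smooth designs are almost globally asymptotically stable, with integral action in \cite{Lee,ZSL} and on general homogeneous spaces in \cite{WK}. Global results are obtained with hybrid feedback \cite{MST,Lee,WT,MCO}; in particular, \cite{Lee} proves global exponential stability under a constant disturbance with a known bound. In \cite{LCE} the torque is continuous in time, the reference is shifted according to the initial condition, and the result is semi-global. The classical quaternion law \cite{WKD} reaches the correct physical attitude at both of its equilibria, but it is not a feedback on $\SO$ and it unwinds.

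Our construction borrows several ideas. Rotating the argument of a potential by an angle that depends on the potential is the angular warping of Mayhew and Teel \cite{MT}. The closest design is that of Wang and Tayebi \cite{WT}, where this angle is a scalar controller state that \emph{jumps} away from undesired critical points. Our scalar never jumps, and the critical points are not avoided. Asymptotic gains with respect to a union of invariant sets are studied by Angeli and Efimov \cite{AE}. The backstepping structure is that of \cite{KPPC}, combined with a standard reduced-order disturbance observer.

The contributions are: a) an analytic time-invariant controller that gives exponential tracking from every initial state, with fixed gains and no disturbance bound (Theorem~\ref{thm:main}); b) linear gain bounds for unmodelled torques and small sensor errors, with no exceptional attitude, when the reference velocity is bounded (Theorem~\ref{thm:robust}); and c) proofs that explicit time dependence cannot replace the extra state, and that the order is minimal among internal-model controllers (Theorems~\ref{thm:fragile} and~\ref{thm:order}). To our knowledge, no earlier continuous feedback on $\SO$ has property b). We do not claim the uniform decay estimate of hybrid feedback, which the obstruction above rules out.

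Section~\ref{sec:main} contains the design and all proofs. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes.

\section{Main Results}\label{sec:main}
We identify the quaternions $\HH$ with Euclidean $\R^4$, with orthonormal basis $(b_0,b_1,b_2,b_3)=(1,\mathbf i,\mathbf j,\mathbf k)$, and the pure quaternions with $\R^3$. The scalar part, vector part and conjugate of $q$ are $q_s$, $q_v=[q]_v$ and $q^*$. Recall that $\langle p,q\rangle=(p^*q)_s$, that $|pq|=|p||q|$, and that multiplication by a pure quaternion is a skew-symmetric operator. Put $\HH_0=\HH\setminus\{0\}$ and $\SO=\Sp/\{\pm1\}$. All input signals are measurable and locally bounded, and $\|\cdot\|_p$ is the norm of $\mathcal L^p[0,\infty)$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on the initial state, the inputs or $p$.

The stably embedded rigid body \cite{Ch,KPPC} is
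\begin{equation}\label{plant}
\dot q=\tfrac12q\Omega-\alpha(|q|^2-1)q,\qquad
\I\dot\Omega=(\I\Omega)\times\Omega+\tau+\Delta,
\end{equation}
where $q\in\HH_0$, $\alpha>0$, $\I$ is the symmetric positive definite inertia matrix, $\tau$ is the control and $\Delta$ is the disturbance. For $\hat q=q/|q|$, differentiation gives
\begin{equation}\label{polar}
\dot{\hat q}=\tfrac12\hat q\Omega,\qquad
|q(t)|^{-2}-1=(|q(0)|^{-2}-1)e^{-2\alpha t}.
\end{equation}
A reference is a pair $(q_0(t),\Omega_0(t))\in\Sp\times\R^3$ with $\Omega_0$ continuously differentiable and $\dot q_0=\frac12q_0\Omega_0$. We use the errors $r=\hat qq_0^*\in\Sp$ and $e_\Omega=\Omega-\Omega_0$, for which
\begin{equation}\label{rdot}
\dot r=\tfrac12\,r\,(q_0e_\Omega q_0^*).
\end{equation}

\subsection{Tracking Control of the Attitude Kinematics}
We treat two designs together. Design I steers $r$ to $1$, which is the goal in \cite{KPPC}. Design II ignores the sign of $q$ and steers $r$ to $\{\pm1\}$. Let $A$ be the real-linear operator on $\HH$ with $Ab_j=jb_j$, and define
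\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c}
 &\text{Design I}&\text{Design II}\\\hline
d(r)&|r-1|&\min\{|r-1|,|r+1|\}\\
Q&\{\pm1\}&\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}\\
\psi(y)&y_v&[y^*(Ay)]_v\\
g(y)&(1-y_s)/2&\langle y,Ay\rangle\\
\gamma(\theta)&\exp(\pi\theta\,\mathbf i)&
\exp\!\big(\tfrac{\pi\theta}{2}\tfrac{\mathbf i+\mathbf k}{\sqrt2}\big)\exp\!\big(-\tfrac{\pi\theta}{4}\mathbf j\big)\\
N&1&3
\end{array}
\]
for $r,y\in\Sp$ and $\theta\in\R$. In both designs $\gamma(0)=1$. In Design I, $\gamma(1)=-1$. In Design II,
\[
\gamma(1)=\tfrac12(\mathbf i+\mathbf k)(1-\mathbf j)=\mathbf i,\qquad
\gamma(2)=\mathbf j,\qquad
\gamma(3)=\tfrac12(\mathbf i+\mathbf k)(1+\mathbf j)=\mathbf k.
\]
This gives the identities on which the construction rests:
\begin{equation}\label{key}
\psi(y)=0\quad\text{and}\quad d\big(\gamma(g(y))^*y\big)=0\qquad\text{for all }y\in Q.
\end{equation}
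The maps $d,\psi,g,\gamma$ are Lipschitz, $0\le g\le3$, and $g$ vanishes where $d$ does. The pure quaternion $\beta(\theta)=2\gamma(\theta)^*\gamma'(\theta)$ is bounded.

Let $\theta$ be a controller state, and put
\begin{equation}\label{nu}
y=\gamma(\theta)r,\qquad \zeta=\theta-g(y),\qquad
\nu(r,\theta)=-4k_q\psi(y)+k_\theta\zeta\,r^*\beta(\theta)r
\end{equation}
with $k_q,k_\theta>0$. We first study the system
\begin{equation}\label{kin}
\dot r=\tfrac12r(\nu+u),\qquad\dot\theta=-k_\theta\zeta+v,
\end{equation}
with inputs $u\in\R^3$ and $v\in\R$. Its solutions exist for all $t\ge0$ because $g$ is bounded. Since $\dot y=\frac12y(\nu+u+\dot\theta\,r^*\beta r)$, we have
\begin{equation}\label{ydot}
\dot y=-2k_q\,y\psi(y)+\tfrac12y\tilde u,\qquad\tilde u=u+v\,r^*\beta r.
\end{equation}
Here $y\psi(y)=y_sy-1$ in Design I and $y\psi(y)=Ay-g(y)y$ in Design II. In the latter case the unforced equation is the Rayleigh quotient flow \cite{HM}. Two lemmas describe how $y$ approaches $Q$.

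\begin{lemma}\label{lem:scalar}
Let $\phi:[0,\infty)\to[0,\pi/2]$ be locally absolutely continuous and put $\rho=\min\{\phi,\pi/2-\phi\}$. Suppose that $\dot\phi\le-k\rho+h$ almost everywhere, where $k>0$ and $h(t)\ge0$. Then:
\begin{enumerate}
\item[(a)] $\|\rho\|_p\le k^{-1/p}\phi(0)+\|h\|_p/k$ for $1\le p\le\infty$.
\item[(b)] $\limsup_{t\to\infty}\rho\le\limsup_{t\to\infty}h/k$.
\item[(c)] If $h\le Me^{-\lambda t}$ with $0<\lambda<k$, then $\rho=O(e^{-\lambda t})$. If in addition $\phi(0)+M/k<\pi/4$, then $\phi(t)\le\big(\phi(0)+M/(k-\lambda)\big)e^{-\lambda t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $p<\infty$ let $V(\phi)=\int_0^\phi\min\{s,\pi/2-s\}^{p-1}ds$, so that $0\le V\le\phi^p/p$. By Young's inequality,
\[
\dot V\le-k\rho^p+\rho^{p-1}h\le\frac kp\big((h/k)^p-\rho^p\big).
\]
Hence $\int_0^T\rho^p\le\phi(0)^p/k+\int_0^T(h/k)^p$, which gives the bound on $[0,T]$. Letting $p\to\infty$ gives it for $p=\infty$ on $[0,T]$. Now let $T\to\infty$.

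(b) Since $\rho\le\pi/4$, we may assume $\limsup h/k<\pi/4$. Take any $a',a$ with $\limsup h/k<a'<a<\pi/4$. From some time on, $\dot\phi\le-k(\rho-a')$. The right side is negative for $\phi\in(a',\pi/2-a')$ and at most $-k(a-a')$ for $\phi\in[a,\pi/2-a]$. If $\phi$ visits the latter interval after that time, it descends to $a$ in finite time and never exceeds $a$ again. Whether or not it does, $\rho\le a$ eventually.

(c) By (b), $\rho\to0$. By continuity, either $\rho=\phi$ for all large $t$, or $\rho=\pi/2-\phi$ for all large $t$. In the first case $\dot\rho\le-k\rho+h$ eventually, and integration gives $\rho=O(e^{-\lambda t})$. In the second case $\frac d{dt}(e^{-kt}\rho)\ge-e^{-kt}h$ eventually. Integrating from $t$ to $\infty$ gives $\rho(t)\le Me^{-\lambda t}/(k+\lambda)$.

If $\phi(0)+M/k<\pi/4$, then (a) with $p=\infty$ shows that $\phi$ never reaches $\pi/4$. Thus $\dot\phi\le-k\phi+h$ from $t=0$ on, and the last bound follows.
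\end{proof}

\begin{lemma}\label{lem:angles}
There are Lipschitz functions $\phi_1,\dots,\phi_N:\Sp\to[0,\pi/2]$ such that, with $\rho_j=\min\{\phi_j,\pi/2-\phi_j\}$ and $\rho=\sum_j\rho_j$,
\begin{equation}\label{geom}
\dist(y,Q)\le2\rho(y),\qquad\phi_j(y)\le\tfrac\pi2d(y),\qquad d(y)\le2\phi_1(y),
\end{equation}
and such that, almost everywhere along \eqref{ydot},
\begin{equation}\label{phidot}
\dot\phi_j\le-k_q\rho_j+\tfrac12|\tilde u|.
\end{equation}
\end{lemma}
\begin{proof}
In Design I let $\phi_1=\frac12\arccos y_s$. Then $|y-1|=2\sin\phi_1$ and $|y+1|=2\cos\phi_1$, which give \eqref{geom}. For $\tilde u=0$ we have $\dot y_s=2k_q(1-y_s^2)$, that is, $\dot\phi_1=-k_q\sin2\phi_1$.

In Design II let $s_j=\sum_{\ell\ge j}\langle y,b_\ell\rangle^2$, so that $1=s_0\ge s_1\ge s_2\ge s_3\ge s_4=0$. Define $\phi_j$ by $\sin^2\phi_j=s_j$ for $j=1,2,3$. If $j$ is the largest index with $s_j\ge1/2$, then
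\[
\dist(y,Q)^2\le2-2|\langle y,b_j\rangle|\le2\big(1-\langle y,b_j\rangle^2\big)=2\big((1-s_j)+s_{j+1}\big)\le2\rho^2.
\]
The last step uses $1-s_j=\sin^2\rho_j$ and $s_{j+1}=\sin^2\rho_{j+1}$, with $\rho_0=\rho_4=0$. The rest of \eqref{geom} follows from $\phi_j\le\phi_1$, $\sin\phi_1=|y_v|\le d(y)$ and $d(y)=2\sin(\phi_1/2)$.

Now fix $j\in\{1,2,3\}$ and split $y=y_-+y_+$ into its components with indices $<j$ and $\ge j$. For $\tilde u=0$,
\[
\dot s_j=-4k_q\big(|y_-|^2\langle y_+,Ay_+\rangle-|y_+|^2\langle y_-,Ay_-\rangle\big)\le-4k_q|y_-|^2|y_+|^2,
\]
because $\langle y_+,Ay_+\rangle\ge j|y_+|^2$ and $\langle y_-,Ay_-\rangle\le(j-1)|y_-|^2$. Thus $\dot\phi_j\le-k_q\sin2\phi_j$ where $0<\phi_j<\pi/2$.

In Design I, $\phi_1$ is half the spherical distance to a point. In Design II, $\phi_j$ is the spherical distance to $\{y_+=0\}$. So each $\phi_j$ is $1$-Lipschitz for the spherical metric. Where $0<\phi_j<\pi/2$ it is smooth, and the input adds at most $|\tilde u|/2$ to its derivative. Since $\sin2\phi_j=\sin2\rho_j\ge\rho_j$, \eqref{phidot} holds there. At a time $t>0$ where $\phi_j\in\{0,\pi/2\}$ and $\dot\phi_j$ exists, we have $\dot\phi_j=0=\rho_j$, so \eqref{phidot} holds as well.
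\end{proof}

\begin{theorem}\label{thm:kin}
Along \eqref{kin}, put $K=d(r)+|\nu|$, $K_0=d(r(0))+|\theta(0)|$ and $\sigma=|u|+|v|$. For every initial state:
\begin{enumerate}
\item[(a)] $\|K\|_p\le C(K_0+\|\sigma\|_p)$ for $1\le p\le\infty$.
\item[(b)] $\limsup_{t\to\infty}K\le C\limsup_{t\to\infty}\sigma$.
\item[(c)] If $\sigma\le Me^{-\lambda t}$ with $0<\lambda<\min\{k_q,k_\theta\}$, then $K=O(e^{-\lambda t})$, $y$ converges to some $y_\infty\in Q$, and $\theta\to g(y_\infty)$. If also $K_0+M\le c$, then $K(t)+|\theta(t)|\le C(K_0+M)e^{-\lambda t}$.
\end{enumerate}
The constants $C,c$ depend only on $k_q,k_\theta$ and, in (c), on $\lambda$.
\end{theorem}
\begin{proof}
Let $\bar y\in Q$ be nearest to $y$. Then $|\theta-g(\bar y)|\le|\zeta|+C|y-\bar y|$. Since $r=\gamma(\theta)^*y$, \eqref{key} gives
\[
d(r)\le|y-\bar y|+|\gamma(\theta)-\gamma(g(\bar y))|,\qquad|\psi(y)|\le C|y-\bar y|.
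\]
With \eqref{geom} we obtain
\begin{equation}\label{out}
K\le C(\rho+|\zeta|).
\end{equation}
From $d(y)\le d(r)+C|\theta|$, $g(y)\le Cd(y)$ and \eqref{geom} we also obtain
\begin{equation}\label{init}
\textstyle\sum_j\phi_j(y(0))+|\zeta(0)|\le CK_0.
\end{equation}
By \eqref{ydot}, $|\tilde u|\le C\sigma$ and $|\dot y|\le C(\rho+\sigma)$. As $\dot\zeta=-k_\theta\zeta+v-\frac d{dt}g(y)$,
\begin{equation}\label{zeta}
|\zeta(t)|\le|\zeta(0)|e^{-k_\theta t}+C\int_0^te^{-k_\theta(t-s)}\big(\rho(s)+\sigma(s)\big)ds.
\end{equation}

By \eqref{phidot}, Lemma~\ref{lem:scalar} applies to each $\phi_j$ with $h=C\sigma$. Together with \eqref{init}, it proves the bounds in (a), (b) and (c) with $\rho$ in place of $K$. By \eqref{zeta}, and Young's convolution inequality for (a), the same bounds hold for $|\zeta|$. They pass to $K$ by \eqref{out}. The constants do not depend on $p$, since $k^{-1/p}\le\max\{1,1/k\}$.

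In (c), $\rho\to0$ and $\zeta\to0$. As $Q$ is finite, $y$ and $\theta$ converge as stated. If $K_0+M$ is small, Lemma~\ref{lem:scalar}(c) bounds $\phi_1$ itself, and $|\theta|\le|\zeta|+g(y)\le|\zeta|+C\phi_1$ gives the bound on $\theta$.
\end{proof}

\subsection{Robust Tracking Control under Unknown Disturbances}
Let the disturbance be generated by
\begin{equation}\label{exo}
\Delta=Pw,\qquad\dot w=Sw,\qquad w\in\R^n,
\end{equation}
where the pair $(P,S)$ is known and observable and $w(0)$ is unknown. Constant disturbances correspond to $n=3$, $S=0$ and $P={\rm Id}$. Choose $L\in\R^{n\times3}$ so that every eigenvalue of $S-LP$ has real part at most $-\mu<0$. By observability, any $\mu>0$ is possible. Define
\[
\eta=q_0^*\nu q_0,\qquad z=e_\Omega-\eta,\qquad
\chi=\eta\times\Omega_0+q_0^*\Big(\partial_r\nu\cdot\big(\tfrac12rq_0e_\Omega q_0^*\big)-k_\theta\zeta\,\partial_\theta\nu\Big)q_0.
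\]
By \eqref{rdot}, $\chi=\dot\eta$ whenever $\dot\theta=-k_\theta\zeta$. With $k_\Omega>0$ and $\bar w=\xi+L\I z$, the controller is
\begin{subequations}\label{ctrl}
\begin{align}
\tau&=-(\I\Omega)\times\Omega+\I(\dot\Omega_0+\chi-k_\Omega z)-P\bar w,\label{ctrl:tau}\\
\dot\xi&=S\bar w+k_\Omega L\I z,\label{ctrl:xi}\\
\dot\theta&=-k_\theta\zeta.\label{ctrl:theta}
\end{align}
\end{subequations}
Its state is $(\theta,\xi)\in\R^{1+n}$. The right sides are real-analytic functions of $(q,\Omega,\theta,\xi)$ and $(q_0,\Omega_0,\dot\Omega_0)$, with no other dependence on time. In Design II, $\nu$ and $\zeta$ are even in $r$. Hence \eqref{ctrl} is unchanged under $q\mapsto-q$ and is a feedback on $\SO$.

Put
\[
e_w=w-\bar w,\qquad E=d(r)+|e_\Omega|+|e_w|,\qquad E_0=E(0)+|\theta(0)|.
\]
From now on $C,c$ may also depend on $\I,P,S,L$ and $k_\Omega$.

\begin{theorem}\label{thm:main}
Apply \eqref{ctrl}, in either design, to \eqref{plant} and \eqref{exo}. Let $0<\lambda<\min\{k_q,k_\theta,k_\Omega,\mu\}$. For every reference and every $w(0)$:
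\begin{enumerate}
\item[(a)] For every initial state in $\HH_0\times\R^3\times\R^{1+n}$, the solution exists for all $t\ge0$ and $\sup_{t\ge0}e^{\lambda t}E(t)<\infty$.
\item[(b)] If $E_0\le c$, then $E(t)+|\theta(t)|\le CE_0e^{-\lambda t}$ for all $t\ge0$.
\item[(c)] The state $\theta$ always converges to one of $0,\dots,N$. The limit is $0$ outside a set of initial states of measure zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Substitution of \eqref{ctrl} gives
\begin{equation}\label{lin}
\dot z=-k_\Omega z+\I^{-1}Pe_w,\qquad\dot e_w=(S-LP)e_w.
\end{equation}
Write this as $\dot x=Bx$ with $x=(z,e_w)$. Since $B$ is block triangular, $|x(t)|\le C|x(0)|e^{-\lambda t}$. By \eqref{out} and \eqref{init}, $|\eta(0)|\le CK_0$, so $|x(0)|\le CE_0$. The state $\theta$ is bounded because $g$ is, and hence $\eta$ is bounded. With \eqref{polar}, this excludes finite escape.

By \eqref{rdot}, $(r,\theta)$ solves \eqref{kin} with $u=q_0zq_0^*$ and $v=0$. Moreover $E\le K+2|x|$. Theorem~\ref{thm:kin}(c) now gives (a), (b) and the convergence of $\theta$.

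For the last claim, note that at $t=0$ the variables $(|q|,y,\theta,x)$ are smooth global coordinates on the state space, and that $u$ depends only on $x(0)$. By Fubini's theorem it suffices to fix $u$ and show that $d(y_\infty)=0$ for almost every $y(0)$.

In Design I, any two solutions $y,\tilde y$ of \eqref{ydot} satisfy
\[
\tfrac d{dt}\big(1-\langle y,\tilde y\rangle\big)=-2k_q(y_s+\tilde y_s)\big(1-\langle y,\tilde y\rangle\big).
\]
If both tend to $-1$, the nonnegative function $1-\langle y,\tilde y\rangle$ is eventually nondecreasing and tends to $0$. Thus $y=\tilde y$, and at most one $y(0)$ is exceptional.

In Design II, $y=Z/|Z|$, where $Z$ solves the linear equation $\dot Z=-2k_qAZ+\frac12Zu$ in $\HH$ with $Z(0)=y(0)$. We have $\frac d{dt}|Z|=-2k_qg(y)|Z|$. If $y_\infty\ne\pm1$, then $g(y_\infty)\ge1$ and $Z\to0$. The initial values with $Z\to0$ form a linear subspace of $\HH$, and it remains to show that this subspace is proper. For large $T$, the solution with $Z(T)=1$ has $\phi_1=O(e^{-\lambda t})$ by Lemma~\ref{lem:scalar}(c). Then $g(y)$ is integrable, so $Z\not\to0$.
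\end{proof}

The next corollary is the direct counterpart of \cite[Theorem~2]{KPPC}. The only excluded quaternion is $q=0$, which is a rest point of the first equation of \eqref{plant} under every control.

\begin{corollary}\label{cor:const}
Let $\Delta\in\R^3$ be any constant. Use Design I with $S=0$, $P={\rm Id}$, $L=k_\Delta{\rm Id}$ and any positive gains. For every initial state with $q(0)\ne0$, the errors $e_q=q_0^*q-1$, $e_\Omega$ and $\Delta-\bar w$ are $O(e^{-\lambda t})$ whenever $0<\lambda<\min\{k_q,k_\theta,k_\Omega,k_\Delta,2\alpha\}$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main}(a) with \eqref{polar} and $|e_q|\le\big||q|-1\big|+|r-1|$.
\end{proof}

We next perturb both the plant and the controller. Replace \eqref{exo} by
\[
\Delta=Pw+f_1,\qquad\dot w=Sw+f_2.
\]
Evaluate the right sides of \eqref{ctrl} at $\hat q+\epsilon_1$, $\Omega+\epsilon_2$ and $(\theta,\xi)+\epsilon_3$ instead of $q$, $\Omega$ and $(\theta,\xi)$, and add $\epsilon_4$ to $(\dot\theta,\dot\xi)$. Put
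\[
\epsilon=|\epsilon_1|+|\epsilon_2|+|\epsilon_3|+|\epsilon_4|,\qquad\delta=\epsilon+|f_1|+|f_2|.
\]
The quantities $r,z,\bar w,E$ continue to denote functions of the true state.

\begin{theorem}\label{thm:robust}
Let $\Omega_0$ be bounded. There are $\epsilon_*>0$ and $C$, depending also on $\sup|\Omega_0|$, with the following property. If $\epsilon(t)\le\epsilon_*$ for all $t$, then for $f_1,f_2$ of any size and for every initial state, the solution exists for all $t\ge0$ and
\begin{equation}\label{AG}
\limsup_{t\to\infty}E(t)\le C\limsup_{t\to\infty}\delta(t).
\end{equation}
If the controller is started with $\theta(0)\in[-1,4]$, then also
\begin{equation}\label{Lp}
\|E\|_p\le C\big(E_0+\|\delta\|_p\big)\qquad\text{for all }1\le p\le\infty.
\end{equation}
When $\epsilon\equiv0$, the conditions on $\Omega_0$ and $\theta(0)$ are not needed.
\end{theorem}
\begin{proof}
Require $(1+k_\theta)\epsilon_*\le k_\theta/2$. Then $\epsilon_*<1/2$, so $\hat q+\epsilon_1\ne0$, and its normalization is within $2\epsilon$ of $\hat q$. Since $0\le g\le3$,
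\[
-k_\theta(\theta+\tfrac12)\le\dot\theta\le-k_\theta(\theta-\tfrac72).
\]
Thus $\theta$ is bounded, and the interval $J=[-1,4]$ is forward invariant and is reached in finite time by every complete solution.

Suppose first that $\theta(0)\in J$. Then $|\Omega|\le|z|+C$. Apart from the terms $-(\I\Omega)\times\Omega$ and $\I\dot\Omega_0$, and terms linear in $\xi$ with constant coefficients, the right sides of \eqref{ctrl} are affine in $\Omega$. Their coefficients are smooth functions of $(r,\theta,q_0,\Omega_0)$, whose true and measured values range over a compact set. Hence the errors $\epsilon_i$ change $\tau$ by at most $C\epsilon(1+|z|)$, and change $(\dot\theta,\dot\xi)$ by at most $C\epsilon$. In particular,
\[
\dot\theta=-k_\theta\zeta+v,\qquad|v|\le C\epsilon,\qquad\dot\eta=\chi+v\,q_0^*(\partial_\theta\nu)q_0.
\]
So \eqref{lin} becomes
\begin{equation}\label{linpert}
\dot x=Bx+h,\qquad|h|\le C(\epsilon|x|+\delta).
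\end{equation}
As $B$ is Hurwitz, there are an inner-product norm $|\cdot|_B$ and $a>0$ with $\langle x,Bx\rangle_B\le-2a|x|_B^2$. For $\epsilon_*$ small enough, \eqref{linpert} gives $\frac d{dt}|x|_B\le-a|x|_B+C\delta$ almost everywhere. The solution is therefore complete, and
\[
\|x\|_p\le C(E_0+\|\delta\|_p),\qquad\limsup|x|\le C\limsup\delta.
\]
Now $(r,\theta)$ solves \eqref{kin} with $u=q_0zq_0^*$, so $\sigma\le|x|+C\delta$. Since $E\le K+2|x|$, Theorem~\ref{thm:kin}(a,b) gives \eqref{Lp} and \eqref{AG}.

If $\theta(0)\notin J$, the bound in \eqref{linpert} holds with a constant depending on $\theta(0)$. It is linear in $|x|$, so the solution is again complete. Applying the first case from the time at which $\theta$ enters $J$ gives \eqref{AG}.

If $\epsilon\equiv0$, then $v=0$ and $|h|\le C\delta$ with no condition on $\Omega_0$ or $\theta$, and the same argument applies.
\end{proof}

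A controller with an equilibrium at a wrong attitude violates \eqref{AG}, and \eqref{Lp} for $p<\infty$, already for $\delta=0$. Theorem~\ref{thm:kin} can also be combined with the standard adaptation law of \cite{SD} to dispense with knowledge of the inertia, at the cost of six more states and of the rate.

\begin{corollary}
Let $\I$ be unknown, let $S$ be skew-symmetric (for instance $S=0$), and let $\Omega_0,\dot\Omega_0$ be bounded. There is an analytic time-invariant controller, independent of $\I$, for which the unperturbed closed loop satisfies $d(r)\to0$ and $e_\Omega\to0$ for every $w(0)$ and every initial state with $q(0)\ne0$.
\end{corollary}
\begin{proof}
Let $\iota\in\R^6$ list the entries of $\I$. Define the $3\times6$ matrix $Y$, which does not depend on $\I$, by $Y\iota=\I(\dot\Omega_0+\chi)-(\I\Omega)\times\Omega$. Keep \eqref{ctrl:theta}, and replace \eqref{ctrl:tau} and \eqref{ctrl:xi} by
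\[
\tau=Y\bar\iota-k_\Omega z-P\bar w,\qquad\dot{\bar\iota}=-Y^\top z,\qquad\dot{\bar w}=S\bar w+P^\top z.
\]
Then $\I\dot z=Y(\bar\iota-\iota)-k_\Omega z+Pe_w$. The function $V=\frac12\big(\langle z,\I z\rangle+|\bar\iota-\iota|^2+|e_w|^2\big)$ satisfies $\dot V=-k_\Omega|z|^2$. Since $\theta$ is bounded, so are $\Omega$, $Y$ and $\dot z$. As $z\in\mathcal L^2$, Barbalat's lemma gives $z\to0$. Theorem~\ref{thm:kin}(b) gives $K\to0$, and the claim follows.
\end{proof}

\begin{remark}
The supremum in Theorem~\ref{thm:main}(a) is not bounded over all initial attitudes, since such a bound would contract the attitude manifold. A trajectory can linger near an unstable rest state with $\theta\ne0$ and $E=0$, and the error grows temporarily when it leaves. So the set $\{E=0\}$ attracts every trajectory but is not stable as a whole, in agreement with \cite[Theorem~1]{BK}. Such episodes are nevertheless limited uniformly: for $\delta=0$, \eqref{Lp} shows that $E\ge a$ for a total time of at most $CE_0/a$.
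\end{remark}

\subsection{Necessity of the Extra State}
For lower bounds it suffices to take $q_0=1$, $\Omega_0=0$ and $|q|=1$. Let $\mathcal M$ be $\Sp$ or $\SO$, with the function $d$ of Design I or II respectively. Consider any controller
\begin{equation}\label{gen}
\tau=G(t,q,\Omega,\kappa),\qquad\dot\kappa=F(t,q,\Omega,\kappa),\qquad\kappa\in\R^m,\quad m\ge0.
\end{equation}
We assume that $F,G$ are continuous, and locally Lipschitz in $X=(q,\Omega,\kappa)\in\mathcal M\times\R^3\times\R^m$, locally uniformly in $t$. Perturbations act as in Theorem~\ref{thm:robust}, with $\kappa$ in place of $(\theta,\xi)$, with the measured quaternion normalized, and with $f_2=0$.

\begin{theorem}\label{thm:fragile}
Let $w=0$. Suppose that every unperturbed trajectory under \eqref{gen} converges to the same point $X_\infty=(1,0,\kappa_\infty)$. Then for every initial state and every $\delta_0>0$ there is a perturbation with
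\[
\sup_t\delta(t)\le\delta_0,\qquad\|\delta\|_1\le\delta_0,\qquad\delta(t)\to0,
\]
for which $\limsup_{t\to\infty}d(q(t))\ge1$. In particular, no controller \eqref{gen} with $m=0$ satisfies \eqref{AG} with $E=d(q)+|\Omega|$.
\end{theorem}
\begin{proof}
\emph{Step 1.} We claim that for all $a>0$ and $T_0\ge0$ there are an unperturbed trajectory and times $T'>T\ge T_0$ with
\begin{equation}\label{late}
\dist(X(T),X_\infty)<a,\qquad d(q(T'))\ge1.
\end{equation}
Each trajectory from the compact set $\mathcal M\times\{0\}\times\{0\}$ satisfies the first inequality at some $T\ge T_0$. By continuous dependence and compactness, finitely many values of $T$ suffice. Take $T'$ larger than all of them. If the claim were false, all these trajectories would have $d(q(T'))<1$. The maps $q(0)\mapsto q(t)$, $0\le t\le T'$, would then deform the identity of $\mathcal M$ into a map with values in the contractible ball $\{d<1\}$. This is impossible, since $\mathcal M$ is not contractible.

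\emph{Step 2.} Let $X_1,X_2$ be unperturbed trajectories and let $a$ be small. Suppose that $X_1$ is within $a$ of $X_\infty$ on $[T-1,T]$, and that $X_2(T)$ is within $a$ of $X_\infty$. We steer $X_1(T-1)$ to $X_2(T)$ with $\delta\le Ca$. For $\mathcal M=\SO$, choose the sign of $q_2$ so that $q_2(T)$ is near $q_1(T)$. On $[T-1,T]$ put
\begin{align*}
q&=e^{s}q_1,\qquad\Omega=2q^*\dot q=\Omega_1+2q_1^*\Big(e^{-s}\tfrac d{dt}e^{s}\Big)q_1,\\
\kappa&=\kappa_1+(t-T+1)\big(\kappa_2(T)-\kappa_1(T)\big).
\end{align*}
Here $s(t)\in\R^3$ is a cubic polynomial with $s(T-1)=\dot s(T-1)=0$. Because $\exp$ is a local diffeomorphism at $0$, we can choose $s(T)$ and $\dot s(T)$ of size at most $Ca$ so that $X(T)=X_2(T)$. Then $s,\dot s,\ddot s$ have size at most $Ca$. The same is true of $X-X_1$, $\dot\Omega-\dot\Omega_1$ and $\dot\kappa-\dot\kappa_1$.

Choose $\epsilon_1,\epsilon_2,\epsilon_3$ so that the controller reads $X_1(t)$. It then produces the same values of $F$ and $G$ as along $X_1$. So $X$ is the perturbed solution for
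\[
\epsilon_4=\dot\kappa-\dot\kappa_1,\qquad
f_1=\I(\dot\Omega-\dot\Omega_1)-(\I\Omega)\times\Omega+(\I\Omega_1)\times\Omega_1.
\]
Thus $\delta\le Ca$, with $C$ independent of $T$, $F$ and $G$.

\emph{Step 3.} Let $a_j=2^{-j}a_0$ for $j\ge1$, and begin on the unperturbed trajectory from the given initial state. At stage $j$, choose $T_0$ so large that $T_0-1$ is later than the end of the previous stage, and the current trajectory stays within $a_j$ of $X_\infty$ from $T_0-1$ on. Step 1 supplies a new trajectory satisfying \eqref{late} with $a=a_j$. Move onto it during $[T-1,T]$ by Step 2, and follow it without perturbation. The stage ends at $T'$, where $d(q)\ge1$.

The resulting perturbation is at most $Ca_j$ on one unit interval for each $j$, and zero elsewhere. For small $a_0$ it has the required properties.

Finally, if $m=0$ and \eqref{AG} holds, then all unperturbed trajectories converge to $(1,0)$. The perturbation just constructed contradicts \eqref{AG}.
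\end{proof}

\begin{theorem}\label{thm:order}
Let \eqref{gen} be time-invariant and let the disturbance be given by \eqref{exo}. Assume:
\begin{enumerate}
\item[(i)] There is a continuous map $\Pi:\R^n\to\R^m$ such that $(1,0,\Pi(w(t)))$ is a closed-loop trajectory for every solution $w(t)$ of \eqref{exo}.
\item[(ii)] For $w=0$, every unperturbed trajectory is bounded and satisfies $(q,\Omega)\to(1,0)$.
\item[(iii)] For $w=0$, either the equilibrium $(1,0,\Pi(0))$ is Lyapunov stable, or $d(q)\to0$ under every sufficiently small perturbation that tends to zero.
\end{enumerate}
Then $m\ge n+1$. The controller \eqref{ctrl} has $m=n+1$ and satisfies (i), (ii) and both alternatives in (iii).
\end{theorem}
Condition (i) is the usual internal-model condition of output regulation \cite{IB}. For constant disturbances it says that the steady state of the controller depends continuously on $\Delta$.
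\begin{proof}
Let $\Phi_t$ be the local flow of $\dot\kappa=F(1,0,\kappa)$. By (i),
\begin{equation}\label{IM}
-G\big(1,0,\Phi_t(\Pi(w))\big)=Pe^{St}w\qquad\text{for all }w\in\R^n,\ t\ge0.
\end{equation}
By observability, $\Pi$ is injective. Invariance of domain states that a continuous injection $\R^n\to\R^m$ exists only if $m\ge n$, and has open image if $m=n$ \cite[Section~2.B]{Ha}. It remains to exclude $m=n$.

Suppose $m=n$. We show that the image of $\Pi$ is also closed. If $\Pi(w_j)$ converges, then the curves $\Phi_t(\Pi(w_j))$ are uniformly bounded on some interval $[0,t_0]$ with $t_0>0$. By \eqref{IM}, so are the functions $Pe^{St}w_j$. The observability Gramian on $[0,t_0]$ is positive definite, so $(w_j)$ is bounded. Passing to a subsequence shows that $\lim\Pi(w_j)$ lies in the image. Hence $\Pi$ is onto $\R^n$.

Now set the disturbance to zero. By (ii), the $\omega$-limit set of any trajectory is nonempty, invariant and contained in $\{q=1,\Omega=0\}$. Each of its points has the form $(1,0,\Pi(w'))$. Along the orbit of such a point, $\kappa(t)=\Phi_t(\Pi(w'))$ and the torque vanishes. By \eqref{IM}, $Pe^{St}w'=0$ for $t\ge0$, so $w'=0$.

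Thus every trajectory converges to $(1,0,\Pi(0))$, and Theorem~\ref{thm:fragile} applies. Its conclusion excludes the second alternative in (iii). Since the system is time-invariant, \eqref{late} excludes the first. Hence $m\ge n+1$.

For \eqref{ctrl}, condition (i) holds with $\Pi(w)=(0,w)$, by substitution. Conditions (ii) and (iii) follow from Theorems~\ref{thm:main} and~\ref{thm:robust}.
\end{proof}

\section{Examples}\label{sec:ex}
The simulations in \cite{KPPC} use an antipodal initial quaternion and a sinusoidal disturbance, neither of which is covered by the theorem proved there. We treat both situations analytically.

First let $q(0)=-q_0(0)$. If $\Delta=0$ and $e_\Omega(0)=0$, the controller of \cite{KPPC} keeps $q=-q_0$ forever, whereas Corollary~\ref{cor:const} gives exponential convergence. The mechanism is easiest to see when $\theta(0)=0$, $e_\Omega(0)=\eta(0)$ and $e_w(0)=0$. In Design I we then have $z\equiv0$, and $y$ stays at the unstable point $-1$. Nevertheless,
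\[
\theta(t)=1-e^{-k_\theta t},\qquad r(t)=\exp\big(\pi e^{-k_\theta t}\,\mathbf i\big),\qquad
|e_q(t)|=2\sin\big(\tfrac\pi2e^{-k_\theta t}\big).
\]
In Design II, the same initialization at the half-turn $r(0)=b_j$, $j\in\{1,2,3\}$, gives $y\equiv b_j$ and $\theta=j(1-e^{-k_\theta t})$. Hence $r=\gamma(\theta)^*b_j\to1$.

Second, let $\Delta=\cos(t/2)\,(1,1,1)$, and use the four-state controller designed for constant disturbances. Here $f_2=\dot\Delta$, so $\dot e_w=-k_\Delta e_w+\dot\Delta$ and $\limsup|z|\le\sqrt3\,\|\I^{-1}\|/(2k_\Omega k_\Delta)$. Theorem~\ref{thm:kin}(b) gives
\[
\limsup_{t\to\infty}\big(d(r)+|e_\Omega|\big)\le\frac{C\,\|\I^{-1}\|}{k_\Omega k_\Delta}
\]
from every initial state, with $C$ depending only on $k_q$ and $k_\theta$. If the frequency is known, a model \eqref{exo} with $n=6$ covers all amplitudes and phases on the three axes. Theorem~\ref{thm:main} then gives exact asymptotic tracking with seven states.

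\section{Conclusion}\label{sec:con}
One scalar state beyond the disturbance model allows an analytic time-invariant controller to track from every initial attitude and angular velocity, with an exponential rate and with linear gains for unmodelled torques and small sensor errors. Under the hypotheses of Theorem~\ref{thm:order} this state is necessary, and by Theorem~\ref{thm:fragile} explicit time dependence is no substitute for it. We have not optimized the transient. Choosing $\gamma$ and $g$ to shorten the path of the body, and handling torque limits, remain to be studied.

\end{document}
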